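\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Can Legged Balance Be Guaranteed\\ One Direction at a Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear pendulum model of a legged robot, horizontal directions evolve independently. This suggests that balance under bounded sensor and actuator errors only requires a sufficient margin at each edge of the support polygon. We examine this idea for a fixed polygon, convex error sets and arbitrary causal controllers. Whatever the sampling period, it holds for all error sets if and only if the admissible center of pressure commands form a triangle or a parallelogram. For any other polygon, estimation errors couple the directions, and in the worst case the margins must be multiplied by a factor greater than one. This factor is at most $2$, and at most $4/3$ for quadrilaterals and centrally symmetric polygons. We obtain it exactly for every centrally symmetric hexagon, the shape of a double support with parallel feet, below an explicit sampling period. We also obtain it at all sampling periods for regular hexagons and trapezoids. On a trapezoid, sampling faster can strictly reduce the estimation error that the best controller tolerates.
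\end{abstract}

\section{Introduction}

A legged robot can only push on the ground inside its support polygon, and it has to decide where to push from an imperfect estimate of its state. Choosing feet, sensors and a control rate therefore calls for knowing which errors a given polygon can tolerate. With a perfectly known state and no disturbance, the answer has the same form for all polygons: the linear pendulum can be balanced without stepping when its Capture Point (CP) is inside the polygon~\cite{Koolen}.

Villa, Englsberger and Wieber~\cite{Villa2019} computed the range of Center of Pressure (CoP) that a linear feedback needs under bounded errors, as a function of the sampling period. They study a single horizontal coordinate, because the two coordinates have separate dynamics. Their guarantee can be applied to each axis, and gives a rectangle to be placed inside the support polygon. But two staggered feet form a hexagon, and four point feet form a general quadrilateral. Can the whole polygon be exploited by reasoning on one direction at a time, and if not, how much is lost? We have not found this question in the literature.

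Other robustness analyses of walking concern a chosen feedback structure~\cite{Villa2017, Gazar, Kim}. The set-membership theory of output feedback covers general controllers, but its conditions involve the evolution of sets of possible states and are rarely explicit~\cite{Bertsekas, Shamma, Artstein}. Explicit worst-case limits are known for related scalar systems~\cite{Nakahira}. We adopt the set-membership viewpoint, use the one-dimensional margin only as a baseline, and determine what the second dimension adds to it.

The obstruction is that a controller may be unable to tell apart two states lying side by side along an edge. A similar sideways ambiguity underlies the hunter and rabbit problem~\cite{IMO}. To overcome it, we borrow linear projections from the geometry of normed spaces~\cite{Grunbaum, Blatter, Ostrovskii}. Our main result is that on centrally symmetric hexagons, with fast enough sampling, no controller does better in the worst case than this construction.

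Section~\ref{model} defines the problem and Section~\ref{margins} derives the margins needed at each edge. Controllers are built in Section~\ref{laws}, and Section~\ref{coupling} identifies the polygons for which these margins suffice. Bipeds and quadrupeds are treated in Sections~\ref{bipeds} and~\ref{quadrupeds}, and Section~\ref{conclusion} discusses the scope of the results. The longer proofs are in the Appendix.

\section{Balance Model}\label{model}

The horizontal position $c\in\mathbb R^2$ of the Center of Mass (CoM) and the CoP $p$ are related by $\ddot c=\omega^2(c-p)$. The CP $\xi=c+\dot c/\omega$ attracts the CoM, since $\dot c=\omega(\xi-c)$, so balance amounts to keeping $\xi$ bounded. With $p$ constant during each sampling period $\tau$,
\begin{equation}\label{dyn}
\xi^+=a\xi-(a-1)p,\qquad a=\mathrm e^{\omega\tau}>1.
\end{equation}
As in~\cite{Villa2019}, the estimate $y$ of the CP and the command $u$ are affected by additive errors:
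\begin{equation}
\xi=y+e,\quad e\in E,\qquad p=u-d,\quad d\in D.
\end{equation}
The sets $E$ and $D$ are non-empty, compact and convex, $E$ has interior points, and the errors can vary arbitrarily from one sample to the next. The CoP is certain to lie in the fixed support polygon $\mathcal P$ when
\begin{equation}
u\in U=\{u\mid u-D\subseteq\mathcal P\}.
\end{equation}
We assume that this convex polygon has interior points.

A controller is any sequence of maps $(y_0,\dots,y_t)\mapsto u_t\in U$. We call $(U,E,D)$ \emph{safe} if some controller keeps $\xi$ bounded for all error sequences and all initial values in some non-empty open set. This set can be arbitrarily small, so our impossibility results do not come from unfavorable initial conditions. Safety is unaffected by translating $U$, $E$ or $D$, or by a linear change of coordinates.

Sums of sets are Minkowski sums, and
\begin{equation}
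h_K(\varphi)=\max_{x\in K}\varphi\cdot x
\end{equation}
is the support function of a compact set $K$. We say that $K$ \emph{fits in} $K'$ if a translate of $K$ is included in $K'$.

\section{From Uncertainties to Edge Margins}\label{margins}

Consider a controller that makes $(U,E,D)$ safe. We call a non-empty compact set $K$ \emph{ambiguous} if there are estimates $y_0,\dots,y_{t-1}$ such that every point of $K$ is the value of $\xi_t$ in some motion producing these estimates. Three rules apply.
\begin{itemize}
\item[(R1)] Non-empty compact subsets of an ambiguous set are ambiguous.
\item[(R2)] If $K$ is ambiguous and fits in $E$, then $aK+(a-1)(D-u)$ is ambiguous for some $u\in U$.
\item[(R3)] If $K$ is ambiguous, then $K+D\subseteq U$.
\end{itemize}
The first is immediate. For the second, if $K\subseteq y+E$, all points of $K$ can produce the estimate $y$, and then receive the same command. For the third, suppose that $\varphi\cdot(\xi+d)-h_U(\varphi)>0$ for some $\varphi$, $\xi\in K$ and $d\in D$. If the actuation error stays equal to $d$, this quantity is multiplied by at least $a$ at each sample, and $\xi$ diverges.

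The initial set contains a translate of $a^{-k}E$ for some integer $k\geq0$. Applying (R2) and (R1) $k$ times shows that a translate of $E$ is ambiguous. After one more sample,
\begin{equation}\label{full}
z+aE+(a-1)D\quad\text{is ambiguous for some }z.
\end{equation}
By (R3), safety therefore requires that
\begin{equation}\label{test}
a(E+D)\ \text{fits in}\ U.
\end{equation}
We call this the \emph{margin test}. It asks for a point $z$ such that the margin $h_U(n)-n\cdot z$ at each edge, with outer normal $n$, is at least $a\,(h_E(n)+h_D(n))$. Each of these inequalities involves the errors in a single direction.

Actuation errors can be treated as additional estimation errors:
\begin{equation}\label{reduction}
(U,E+D,\{0\})\ \text{safe}\implies(U,E,D)\ \text{safe}.
\end{equation}
Indeed, by~\eqref{full}, a controller for the first problem can be restarted after a suitable history so that it handles all initial values in a set $z+a(E+D)$. Apply it to the second problem with $\xi_0\in z+aE+(a-1)D$, and define
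\begin{equation}
\bar\xi_t=\xi_t+(1-a^{-1})\sum_{i=0}^\infty a^{-i}d_{t+i}\in\xi_t+D.
\end{equation}
This sequence starts in $z+a(E+D)$, satisfies $\bar\xi^+=a\bar\xi-(a-1)u$, and $\bar\xi-y\in E+D$. It is thus a motion of the first problem, so it is bounded, and so is $\xi$.

We define the \emph{coupling factor} of a convex polygon $H$ as
\begin{equation}
\mu^*(H,\tau)=\inf\{\mu>0\mid(\mu H,H/a,\{0\})\ \text{is safe}\}.
\end{equation}
It is affine invariant, and $\mu^*\geq1$ by~\eqref{test}. It is the sharp safety factor for the strengthened test
\begin{equation}\label{test2}
\mu\,a(E+D)\ \text{fits in}\ U.
\end{equation}
If $\mu>\mu^*(U,\tau)$, this test implies safety for all $E$ and $D$, by~\eqref{reduction}. If $\mu<\mu^*(U,\tau)$, the sets $E=U/(\mu a)$ and $D=\{0\}$ pass the test although every controller fails.

\section{Combining Saturated Feedback Laws}\label{laws}

Let $S$ be a segment of $\mathbb R$ or a triangle of $\mathbb R^2$, with barycentric coordinates $\theta_i$. Define $\sat_S(x)\in S$ by setting the negative coordinates of $x$ to zero and dividing the others by their sum, which is at least $1$. With the gain $\kappa=a/(a-1)$, we have
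\begin{equation}\label{simplex}
\zeta\in S\cap(\eta+S/a)\implies a\zeta-(a-1)\sat_S(\kappa\eta)\in S.
\end{equation}
To see this, note that $\zeta$ is the convex combination of $a(\zeta-\eta)\in S$ and $\kappa\eta$ with weights $1/a$ and $1/\kappa$. Together with $\zeta\in S$, this gives
\begin{equation}
\kappa\,\theta_i(\zeta)\geq\max\{0,\theta_i(\kappa\eta)\}\geq\theta_i(\sat_S(\kappa\eta)),
\end{equation}
which is~\eqref{simplex}.

Several such laws can run in parallel. Take linear maps $F_j$ from $\mathbb R^2$ to $\mathbb R$ or $\mathbb R^2$, linear maps $R_j$ in the opposite direction, and segments or triangles $S_j$ such that
\begin{equation}\label{blend}
\sum_jR_jF_j=I,\quad F_jH\subseteq S_j,\quad\sum_jR_jS_j\subseteq\mu H.
\end{equation}
Then $(\mu H,H/a,\{0\})$ is safe, using the controller
\begin{equation}\label{law}
\begin{aligned}
v_j&=\sat_{S_j}\big(\kappa(F_jy+s_j)\big),\\
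u&=\textstyle\sum_jR_jv_j,\\
s_j^+&=as_j+(a-1)(F_ju-v_j),
\end{aligned}
\end{equation}
started with $s_j=0$ and $\xi_0\in H$. Indeed, each $\zeta_j=F_j\xi+s_j$ satisfies $\zeta_j^+=a\zeta_j-(a-1)v_j$ and lies in $F_jy+s_j+S_j/a$, so it stays in $S_j$ by~\eqref{simplex}. The sum $\sum_jR_js_j$ stays equal to zero, so $\xi=\sum_jR_j\zeta_j$ stays in $\mu H$, as does $u$.

A triangle needs a single term in~\eqref{blend}, with $F=R=I$. A parallelogram needs one segment for each side direction. In both cases $\mu=1$.

For a general polygon, choose two chords whose vectors $g_1$, $g_2$ maximize $|\det(g_1,g_2)|$. By Cramer's rule, every chord has coordinates in $[-1,1]$ in this basis. Hence $H$ fits in the parallelogram $[0,g_1]+[0,g_2]$, which fits in $H+H=2H$. This gives $\mu^*\leq2$.

A centrally symmetric polygon can be written $H=\{x\mid\|Fx\|_\infty\leq1\}$, with $F$ of size $N\times2$. We use here a theorem conjectured by Gr\"unbaum~\cite{Grunbaum} and proved by Chalmers and Lewicki~\cite{Chalmers} (see also~\cite{Deregowska}): every two-dimensional subspace of $(\mathbb R^N,\|\cdot\|_\infty)$ is the range of a linear projection of norm at most $4/3$. Write such a projection onto the range of $F$ as $FR$. The rows of $F$, the columns of $R$ and $S_j=[-1,1]$ then satisfy~\eqref{blend} with $\mu=4/3$.

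\section{Coupling due to Estimation Errors}\label{coupling}

Take now $D=\{0\}$ and write $H=aE$. If the problem is safe, some translate $z+H\subseteq U$ is ambiguous by~\eqref{full}. Let
\begin{equation}
\rho=a^{-k}\in\mathcal R=\{a^{-1},a^{-2},\dots\},
\end{equation}
and let $\{x,x'\}\subseteq H$ be a pair that fits in $\rho H$. Rule (R2) can be applied $k$ times to $\{z+x,z+x'\}$, after which both points must still be in $U$. Thus $z+x$ and $z+x'$ belong to $(1-\rho)\bar u+\rho U$, with the \emph{same} average command $\bar u\in U$. For all vectors $\psi$, $\psi'$ and $\varphi=\psi+\psi'$, it follows that
\begin{multline}\label{pair}
\varphi\cdot z+\psi\cdot x+\psi'\cdot x'\\
\leq(1-\rho)\,h_U(\varphi)+\rho\big(h_U(\psi)+h_U(\psi')\big).
\end{multline}

We apply this to $U=\mu H$, where the polygon $H$ is neither a triangle nor a parallelogram. Associate with each edge the sum of the exterior angles at its two ends. These sums add up to $4\pi$, so one of them is less than $\pi$: otherwise there would be four edges with all sums equal to $\pi$, which is a parallelogram. The lines of the two neighbors of this edge meet beyond it. Their outer normals $\psi$, $\psi'$ can then be scaled so that $\varphi=\psi+\psi'$ is an outer normal of the edge. Define
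\begin{align}
q&=h_H(\psi)+h_H(\psi')-h_H(\varphi)>0,\\
w&=h_H(\varphi)+h_H(-\varphi),
\end{align}
and let $b$ be the length of the edge divided by that of the longest parallel chord. We have $b<1$, since the polygon widens behind this edge.

Take $x$ and $x'$ on the edge, separated by a fraction $\min(1,\rho/b)$ of its length, with $x$ on the side of $\psi$. This pair fits in $\rho H$. Writing $\psi\cdot x+\psi'\cdot x'=\varphi\cdot x'+\psi\cdot(x-x')$, inequality~\eqref{pair} becomes
\begin{equation}\label{edge}
\varphi\cdot z+q\min(1,\rho/b)\leq(\mu-1)h_H(\varphi)+\mu\rho q.
\end{equation}
Since $z+H\subseteq\mu H$, we also have $-\varphi\cdot z\leq(\mu-1)h_H(-\varphi)$. Adding the two inequalities gives
\begin{equation}\label{lower}
\mu^*\geq\max_{\rho\in\mathcal R}\frac{w+q\min(1,\rho/b)}{w+q\rho}>1.
\end{equation}
With Section~\ref{laws}, this answers our first question.

\begin{theorem}\label{th1}
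Fix a sampling period $\tau>0$ and a convex polygon $U$. The margin test~\eqref{test} is equivalent to safety for all error sets $E$, $D$ if and only if $U$ is a triangle or a parallelogram. Otherwise $1<\mu^*(U,\tau)\leq2$. If $U$ is centrally symmetric, $\mu^*(U,\tau)\leq4/3$.
\end{theorem}

The coupling also appears with isotropic errors. Let $U$ be a regular hexagon with inradius $r$, $E$ a disc of radius $\varepsilon$, and $1/2\in\mathcal R$. Choose unit normals $\psi$, $\psi'$ at $\pm60^\circ$ from an edge normal, and $x$, $x'$ on the boundary of $aE$ at $\pm30^\circ$. Adding~\eqref{pair} for two opposite edges gives $r\geq2a\varepsilon/\sqrt3$, which is $15\%$ more than the margin test requires.

The bound $4/3$ does not hold for all polygons. A regular pentagon with unit inradius has $q=\sqrt5$ and $b=(\sqrt5-1)/2$ for unit normals $\varphi$. If $b\in\mathcal R$, adding~\eqref{edge} over the five edges gives $\mu^*\geq(1+q)/(1+bq)>1.358$.

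\section{Bipeds in Double Support}\label{bipeds}

Let $H$ be a hexagon symmetric about the origin. Its outer normals $n_0,\dots,n_5$, in cyclic order with indices modulo $6$, can be scaled so that
\begin{equation}
n_{i+3}=-n_i,\qquad n_i=n_{i-1}+n_{i+1}.
\end{equation}
For a compact set $K$, define
\begin{equation}\label{ell}
\ell_i(K)=h_K(n_{i-1})+h_K(n_{i+1})-h_K(n_i)\geq0.
\end{equation}
This is the length, measured by $n_{i+1}$, of edge $i$ of the hexagon with these normals circumscribed about $K$. Write $h_i=h_H(n_i)$ and $L_i=\ell_i(H)$, so that $L_{i+3}=L_i$ and $2h_i=L_{i-1}+L_{i+1}$.

For example, two parallel $A\times B$ rectangles with an offset $(X,Y)$, $X,Y>0$, have a convex hull of this kind, with $(L_0,L_1,L_2)$ proportional to $(A/X,B/Y,1)$ up to order. Introduce
\begin{equation}\label{lambda}
\lambda=1+\Bigg(\sum_{i=0}^2\frac{h_i}{L_i}\Bigg)^{-1},\qquad
\sigma=\Bigg(\sum_{i=0}^2\frac1{L_i}\Bigg)^{-1}.
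\end{equation}
The number $\lambda$ is the projection constant of the hexagon, known from the formula of Blatter and Cheney~\cite{Blatter}.

\begin{theorem}\label{th2}
For a centrally symmetric hexagon, $\mu^*\leq\lambda$ at all sampling periods, and $\mu^*=\lambda$ whenever
\begin{equation}\label{fast}
\mathrm e^{\omega\tau}<\frac{L_{\max}+L_{\min}}{L_{\max}+\sigma}.
\end{equation}
For an affinely regular hexagon ($L_0=L_1=L_2$) and every $\tau>0$,
\begin{equation}\label{regular}
\mu^*=\begin{cases}
\dfrac43&\text{if }\omega\tau\leq\ln2,\\[2ex]
\dfrac{\mathrm e^{\omega\tau}+2}{\mathrm e^{\omega\tau}+1}&\text{if }\omega\tau\geq\ln2.
\end{cases}
\end{equation}
\end{theorem}

Since $\sigma<L_{\min}$, condition~\eqref{fast} always holds on an interval of sampling periods.

To reach the factor $\lambda$, use the weights
\begin{equation}\label{alpha}
\alpha_i=(\lambda-1)h_i/L_i,
\end{equation}
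which satisfy $\alpha_{i+3}=\alpha_i$ and $\alpha_0+\alpha_1+\alpha_2=1$. For $j=0,2,4$, take $F_jx=n_j\cdot x$ and $S_j=[-h_j,h_j]$, and define $u=\sum_jR_jv_j$ by
\begin{equation}
n_j\cdot u=v_j-\alpha_j(v_0+v_2+v_4).
\end{equation}
These three equations are compatible because both sides sum to zero, and they return $u=x$ when $v_j=n_j\cdot x$. For $v_j\in S_j$,
\begin{equation}
|n_j\cdot u|\leq(1-\alpha_j)h_j+\alpha_j(h_j+L_j)=\lambda h_j,
\end{equation}
so~\eqref{blend} holds with $\mu=\lambda$. The controller~\eqref{law} consists here of three scalar saturations, and its memory is a single number because $\sum_jR_js_j=0$.

Appendix~A proves the lower bounds in Theorem~\ref{th2}. Appendix~B gives the controller for the second case of~\eqref{regular}.

As an illustration, take usable foot areas of $20\times10$~cm, offset by $20$~cm along each axis, and $\omega=3.2$~s$^{-1}$. The lengths $L_i$ are proportional to $(1,\frac12,1)$, and~\eqref{fast} reads $a<1.2$. The coupling factor is exactly $9/7$ for every sampling period up to $56$~ms.

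\section{Quadrupeds on Four Feet}\label{quadrupeds}

Every convex quadrilateral has an affine image of the form
\begin{equation}\label{quad}
H=\{x\geq0\mid x_1+\beta x_2\leq1,\ \gamma x_1+x_2\leq1\},
\end{equation}
with $0\leq\gamma\leq\beta<1$. To obtain it, send the three consecutive vertices spanning the largest area to $(1,0)$, $(0,0)$ and $(0,1)$. The fourth vertex is then in the unit square, and the axes can be exchanged if necessary. Parallelograms correspond to $\beta=0$, and the other trapezoids to $\gamma=0<\beta$.

When $\beta>0$, the bound~\eqref{lower} applies to the edge with normal $\varphi=(\gamma,1)$, for which
\begin{equation}\label{quadpar}
w=1,\qquad q=\frac{1-\beta}{\beta},\qquad b=\frac{1-\beta}{1-\beta\gamma}.
\end{equation}

\begin{theorem}\label{th3}
For the quadrilateral~\eqref{quad} with $\beta>0$,
\begin{equation}\label{mu0}
\mu^*\leq\mu_0=\frac1{\beta+(1-\beta)b}\leq\frac43
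\end{equation}
at all sampling periods. We have $\mu^*=\mu_0$ when $b\in\mathcal R$, and $\mu^*\to\mu_0$ as $\tau\to0$. For a trapezoid, where $b$ is the ratio of the two bases, and every $\tau>0$,
\begin{equation}\label{trap}
\mu^*=\max_{\rho\in\mathcal R}\frac{1-b+\min(b,\rho)}{1-b+b\rho}.
\end{equation}
\end{theorem}

All lower bounds here follow from~\eqref{lower}: its ratio equals $\mu_0$ at $\rho=b$, and the distance from $b$ to $\mathcal R$ vanishes as $\tau\to0$. The inequality $\mu_0\leq4/3$ follows from $b\geq1-\beta$. Controllers reaching~\eqref{trap} and $\mu_0$ are given in Appendices~B and~C.

Appendix~B actually settles trapezoids for \emph{every} estimation error set $E$ when $D=\{0\}$. With $H=aE$, safety is equivalent to the existence of $z$ such that $z+H\subseteq U$ and~\eqref{pair} holds for all $\rho\in\mathcal R$ and all pairs of $H$ fitting in $\rho H$. Only the normals $\psi$, $\psi'$ of the two non-parallel sides are needed, scaled so that $\varphi$ is normal to the short base.

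Formula~\eqref{trap} has an unexpected consequence. With $U=H$, $E=\varepsilon H$ and $D=\{0\}$, the largest tolerable $\varepsilon$ is $1/(a\mu^*)$. Near $a=b^{-1/k}$, the maximum in~\eqref{trap} is reached at $\rho=a^{-k}$, and the right derivative at this point is
\begin{equation}
\frac{\mathrm d\ln(a\mu^*)}{\mathrm d\ln a}=1-k\,\frac{b(1-b)^2}{1-b+b^2}.
\end{equation}
This is negative for all large $k$, and for $k\geq7$ when $b=1/2$. There are thus infinitely many intervals of sampling periods on which slower sampling tolerates strictly larger errors. The effect is small, but it concerns the best controller at each period, so no tuning can remove it.

\section{Discussion and Conclusion}\label{conclusion}

Decoupled dynamics do not imply a decoupled balance problem. Margins can be checked edge by edge when the admissible commands form a rectangle, as on one foot, or a triangle, as on three point feet. The same holds on any polygon when $E+D$ is a parallelogram, since the controller can restrict its commands to a translate of $a(E+D)$. This covers independent error bounds on two axes, and agrees with the axis-wise guarantees of~\cite{Villa2019}. On every polygon other than a triangle or a parallelogram, some error sets pass the margin test and defeat all controllers.

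For quadrilaterals and centrally symmetric polygons, enlarging the margins by one third is always enough, and no smaller constant is. On the regular hexagon, the full third is needed up to $\tau=\omega^{-1}\ln2$. This is also the threshold of $216$~ms found in~\cite{Villa2019}, for a different quantity. Note that only the coupling factor is constant below it: the margins in~\eqref{test2} still grow as $\mathrm e^{\omega\tau}$.

These results concern the linear pendulum on a fixed polygon, without steps, and have not been tested on a robot. The factor $\mu^*$ is a worst case over error sets, so a particular sensor and actuator may need less. We have not determined it at every sampling period for irregular hexagons and general quadrilaterals. Its supremum over all polygons and sampling periods also remains open, between $1.358$ and $2$.

\section*{Appendix}

\subsection*{A. Lower Bounds for Hexagons}

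Fix a controller making $(\mu H,H/a,\{0\})$ safe. We can assume $\mu\leq\lambda$, since there is otherwise nothing to prove. The idea is to repeat the argument of Section~\ref{coupling}: an ambiguity along one edge threatens its two neighbors, along which further ambiguities can be kept.

By~\eqref{full} and (R1), every non-empty compact set $K$ fitting in $H$ has an ambiguous translate. Define its clearance from edge $i$,
\begin{equation}
m_i(K)=\inf\{\mu h_i-h_{z+K}(n_i)\mid z+K\text{ ambiguous}\}.
\end{equation}
It is translation invariant, and non-negative by (R3). By (R1),
\begin{equation}\label{M1}
m_i(K)\geq m_i(K')\ \text{ if }K'\subseteq K,\ h_{K'}(n_i)=h_K(n_i).
\end{equation}
One application of (R2) multiplies the gap $\mu h_i-h_{z+K}(n_i)$ by at most $a$, because $n_i\cdot u\leq\mu h_i$. Hence
\begin{equation}\label{M2}
m_i(\rho K)\geq\rho\,m_i(K),\qquad\rho\in\mathcal R\cup\{1\}.
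\end{equation}
For each translate of $K$, the gap at edge $i$ equals the sum of the gaps at edges $i\pm1$ plus $\ell_i(K)-\mu L_i$, by~\eqref{ell}. Hence
\begin{equation}\label{M3}
m_i(K)\geq m_{i-1}(K)+m_{i+1}(K)+\ell_i(K)-\mu L_i.
\end{equation}
Finally, adding the gaps at two opposite edges gives
\begin{equation}\label{M4}
m_0(H)+m_3(H)\leq2(\mu-1)h_0.
\end{equation}

Consider the truncated hexagons
\begin{equation}
K_{i,s}=\{x\in H\mid n_i\cdot x\leq h_i-s\},\quad0\leq s\leq L_{\min}.
\end{equation}
Their support values in the five other normal directions are those of $H$. So $\ell_i=L_i+s$, $\ell_{i\pm1}=L_{i\pm1}-s$, and the other lengths are unchanged. For $0\leq l\leq L_j$, let $f_j(l)$ be the supremum of $0$ and of all numbers
\begin{equation}
\rho\,m_j(K_{j,s})\ \text{ with }\rho\in\mathcal R\cup\{1\},\ \rho(L_j+s)\leq l.
\end{equation}
This function is non-decreasing, with $f_j(0)=0$. We claim that
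\begin{equation}\label{claim}
m_j(K_{i,s})\geq f_j(L_j-s),\qquad j=i\pm1.
\end{equation}

Let $K=K_{i,s}$ and $\rho(L_j+s')\leq L_j-s$. Choose a translate $K'$ of $\rho K_{j,s'}$ whose edge $j$ lies in edge $j$ of $K$. We compare their six support values.
\begin{itemize}
\item They are equal in direction $n_j$.
\item In directions $n_{j\pm1}$, those of $K'$ are reached at the ends of its edge $j$, which belong to $K$.
\item We have $\ell_{j\pm1}(K')\leq L_{j\pm1}\leq\ell_{j\pm1}(K)$. The identity $h(n_{j\pm2})=\ell_{j\pm1}+h(n_{j\pm1})-h(n_j)$ then gives $h_{K'}\leq h_K$ in directions $n_{j\pm2}$.
\item The width of $K'$ along $n_j$ is at most $2h_j$, which is that of $K$. So $h_{K'}\leq h_K$ in direction $n_{j+3}$.
\end{itemize}
Thus $K'\subseteq K$, and~\eqref{claim} follows from~\eqref{M1} and~\eqref{M2}. The case $s=0$ gives $m_j(H)\geq f_j(L_j)$.

Introduce the deficits $\delta_j(l)=\alpha_jl-f_j(l)$. If $\delta_j(L_j)\leq0$ for all $j$, then $m_j(H)\geq(\lambda-1)h_j$, and~\eqref{M4} yields $\mu\geq\lambda$ as desired. The weights~\eqref{alpha} satisfy
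\begin{equation}
\alpha_j(L_j+s)=\sum_{i=j\pm1}\alpha_i(L_i-s)+L_j+s-\lambda L_j,
\end{equation}
because $h_{j-1}+h_{j+1}=h_j+L_j$ and $\alpha_{j-1}+\alpha_j+\alpha_{j+1}=1$. Apply~\eqref{M3} to $K_{j,s}$, and use~\eqref{claim}, this identity and $\mu\leq\lambda$. Whenever $l=\rho(L_j+s)\leq L_j$ with $\rho\in\mathcal R\cup\{1\}$ and $0\leq s\leq L_{\min}$, we obtain
\begin{equation}\label{rec}
\delta_j(l)\leq\rho\sum_{i=j\pm1}\delta_i(L_i-s).
\end{equation}

\emph{General hexagons.} Condition~\eqref{fast} means that
\begin{equation}
s_0=(L_{\max}+L_{\min})/a-L_{\max}>\sigma.
\end{equation}
Let $C\geq0$ be the smallest constant such that $\delta_j(l)\leq Cl/L_j$ for all $j$ and $l$. It is finite since $f_j\geq0$. Given $0<l\leq L_j$, take the largest integer $k\geq0$ with $a^kl\leq L_j+L_{\min}$, and set $\rho=a^{-k}$, $s=a^kl-L_j$. Then $s_0<s\leq L_{\min}$ and $\rho\geq l/(2L_j)$. By~\eqref{rec},
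\begin{align}
\delta_j(l)&\leq C\rho\left(2-\frac s{L_{j-1}}-\frac s{L_{j+1}}\right)\nonumber\\
&=\frac{Cl}{L_j}-C\rho\left(\frac s\sigma-1\right)
\leq\frac{Cl}{L_j}\left(1-\frac{s_0-\sigma}{2\sigma}\right).
\end{align}
Minimality forces $C=0$, and so $\mu\geq\lambda$.

\emph{Regular hexagons with $a\leq2$.} Normalize $L_j=h_j=1$, so that $\lambda=4/3$ and $\alpha_j=1/3$. Let $\mathcal N$ be the set of $l\in[0,1]$ with $\delta_j(l)\leq0$ for all $j$. It contains $0$. For $0<l\leq1$, define $T(l)=2-a^kl$, where $k$ is the largest integer with $a^kl\leq2$. Since $a\leq2$, we have $k\geq1$ and $0\leq T(l)<1$. Inequality~\eqref{rec} with $s=a^kl-1$ shows that
\begin{equation}
T(l)\in\mathcal N\implies l\in\mathcal N.
\end{equation}
Suppose that an open interval of $(0,1)$ avoids $\mathcal N$. It contains no point $2a^{-k}$, since $T$ vanishes there, so $k$ is constant on it. Its image under $T$ is then an open interval of $(0,1)$ that avoids $\mathcal N$ and is at least $a$ times longer. This cannot be repeated indefinitely, so $\mathcal N$ is dense. As $f_j$ is non-decreasing, $f_j(1)\geq\sup_{l\in\mathcal N}l/3=1/3$, and so $\mu\geq4/3$.

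\emph{Regular hexagons with $a\geq2$.} We can take $\rho=1/a$ and $s=1$ in the definition of $f_j(1)$, and~\eqref{M3} gives $m_j(K_{j,1})\geq2-\mu$. Then~\eqref{M4} yields $\mu-1\geq(2-\mu)/a$, that is, $\mu\geq(a+2)/(a+1)$.

\subsection*{B. Controllers Based on Sets of Possible States}

Let $D=\{0\}$, $H=aE$, and let $n$ range over the outer edge normals of $U$. Suppose that numbers $W_n(K)\geq h_K(n)$ are defined for non-empty compact sets $K$ fitting in $H$, are non-decreasing for inclusion, and satisfy $W_n(z+K)=n\cdot z+W_n(K)$. Define
\begin{equation}
Z(K)=\{z\mid n\cdot z\leq h_U(n)-W_n(K)\ \text{for all }n\}.
\end{equation}
Suppose also that $Z(H)$ is non-empty, so that every $Z(K)$ is, and that
\begin{equation}\label{inv}
h_U(n)-h_{Z(aK)}(n)\leq a\,W_n(K)
\end{equation}
for all $n$ and all $K$ fitting in $E$. Then $(U,E,\{0\})$ is safe.

To prove this, we maintain a set $\bar K$ that contains $\xi$, fits in $H$ and satisfies $0\in Z(\bar K)$, which implies $\bar K\subseteq U$. Start from $\bar K=z+H$ with $z\in Z(H)$. After an estimate $y$, the set $K=\bar K\cap(y+E)$ fits in $E$ and satisfies $W_n(K)\leq h_U(n)$. By~\eqref{inv},
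\begin{equation}
h_{Z(aK)}(n)+(a-1)h_U(n)\geq0\quad\text{for all }n.
\end{equation}
The edge normals of a planar Minkowski sum are those of its summands, so the polygon $Z(aK)+(a-1)U$ has no other normals than the vectors $n$. It therefore contains the origin. Choose $u\in U$ with $-(a-1)u\in Z(aK)$. The next set $aK-(a-1)u$ then has the three required properties.

\emph{Regular hexagons.} Let $L_i=h_i=1$, $U=\mu H$ and $\mu=(a+2)/(a+1)$, so that $a(\mu-1)=2-\mu$. Take
\begin{equation}
\begin{aligned}
W_{n_i}(K)&=h_K(n_i)+G(\ell_i(K)),\\
G(l)&=\min\{l/2,\ \mu-1\}.
\end{aligned}
\end{equation}
This is non-decreasing in $K$, because $h_K(n_i)+\ell_i(K)/2$ is half the sum of three support values. We also have $0\in Z(H)$.

Let $K$ fit in $E$, and write $r_i=\mu-W_{n_i}(aK)$ and $l_i=\ell_i(aK)$. The only ways to write $n_i$ as a positive combination of linearly independent normals are $n_i$ and $n_{i-1}+n_{i+1}$. Linear programming duality thus gives $h_{Z(aK)}(n_i)=\min\{r_i,r_{i-1}+r_{i+1}\}$. Condition~\eqref{inv} becomes
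\begin{multline}
\max\{G(l_i),\ l_i-\mu+G(l_{i-1})+G(l_{i+1})\}\\
\leq\min\{l_i/2,\ 2-\mu\}.
\end{multline}
The first term satisfies this since $\mu-1\leq2-\mu$. For the second, $l_i+l_{i\pm1}$ is the width of $aK$ along $n_{i\mp1}$, which is at most $2$, so $G(l_{i\pm1})\leq1-l_i/2$. Using this bound twice gives $2-\mu$. Using it once, together with $G\leq\mu-1$, gives $l_i/2$. This completes the proof of Theorem~\ref{th2}.

\emph{Trapezoids.} Let $U$ have normals $\psi$, $\psi'$ on its non-parallel sides, $\varphi=\psi+\psi'$ on its short base and $-\varphi$ on its long base. Write $q_U=h_U(\psi)+h_U(\psi')-h_U(\varphi)$. For any $E$, take $W_n(K)=h_K(n)$ if $n\neq\varphi$, and
\begin{equation}
W_\varphi(K)=\sup\{\psi\cdot x+\psi'\cdot x'-\rho\,q_U\},
\end{equation}
over $\rho\in\mathcal R$ and pairs $\{x,x'\}\subseteq K$ fitting in $\rho H$. Taking $x=x'$ and $\rho\to0$ shows that $W_\varphi(K)\geq h_K(\varphi)$. The necessary conditions stated after Theorem~\ref{th3} say exactly that $z\in Z(H)$. Assume that they hold.

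For $K$ fitting in $E$, the set $Z(aK)$ is a triangle, possibly reduced to a point, cut by a half-plane parallel to its base. Being non-empty, it contains this base. The constraints with normals $\psi$, $\psi'$ and $-\varphi$ are therefore attained, which gives~\eqref{inv} in these directions. In direction $\varphi$, the left side of~\eqref{inv} is
\begin{equation}
\max\{W_\varphi(aK),\ h_{aK}(\psi)+h_{aK}(\psi')-q_U\}.
\end{equation}
The first entry is $a$ times the supremum of the terms $\rho\leq a^{-2}$ in $W_\varphi(K)$. The second is $a$ times that of the terms $\rho=a^{-1}$, since every pair of $K$ fits in $H/a$. So~\eqref{inv} holds with equality, and the necessary conditions are sufficient.

Finally, let $U=\mu H$ with $H$ as in~\eqref{quad} and $\gamma=0$. Then $\varphi=(0,1)$, $\psi=(-1/\beta,0)$, and the width of $H$ along $\psi$ is $1/\beta=q/b$. For a pair of $H$ fitting in $\rho H$, the quantity
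\begin{equation}
\psi\cdot x+\psi'\cdot x'=\varphi\cdot x'+\psi\cdot(x-x')
\end{equation}
is at most $1+q$ by its left side, and at most $1+\rho q/b$ by its right side. The right side of~\eqref{pair} is $\mu(1+\rho q)$. So $z=0$ satisfies all the conditions when $\mu$ is given by~\eqref{trap}.

\subsection*{C. A Controller for All Quadrilaterals}

Let $\Delta=1-\beta+\beta^2(1-\gamma)$ and $\nu=(1-\beta)/\Delta\in(0,1)$. Substituting~\eqref{quadpar} in~\eqref{mu0} gives
\begin{equation}
\mu_0=\frac{1-\beta\gamma}{\Delta}=1+\nu\beta(1-\gamma)=\nu+\frac{1-\nu}\beta.
\end{equation}
In~\eqref{blend}, take for $S_1$ and $S_2$ the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, and
\begin{equation}
\begin{aligned}
F_1&=\diag(1,\beta),&R_1&=\diag\big(1-\nu\beta\gamma,\ (1-\nu)/\beta\big),\\
F_2&=\diag(\gamma,1),&R_2&=\diag(\nu\beta,\ \nu).
\end{aligned}
\end{equation}
Then $F_jH\subseteq S_j$ and $R_1F_1+R_2F_2=I$. The set $R_1S_1+R_2S_2$ lies in the non-negative quadrant. Its support value in direction $(1,\beta)$ is $(1-\nu\beta\gamma)+\nu\beta=\mu_0$. Since
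\begin{equation}
\frac{1-\nu}\beta-\gamma(1-\nu\beta\gamma)=\frac{(\beta-\gamma)(1-\beta\gamma)}{\Delta}\geq0,
\end{equation}
its support value in direction $(\gamma,1)$ is $(1-\nu)/\beta+\nu=\mu_0$. It is thus included in $\mu_0H$, which completes the proof of Theorem~\ref{th3}.

\end{document}
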